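# A Sharp Threshold for Spurious Likelihood Maxima in Hyperparametric Models of Cascading Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the hyperparametric Independent Cascade (IC) model, used by Xiang et al. to predict cascading failures in power grids, can be fitted by local search. Their learning guarantee concerns the global maximizer of a non-concave likelihood, and they suggest that rare failures tend to make this likelihood concave. We determine how much rarity can guarantee, in the worst case over features, when cascades are drawn from the model itself.

Let Λ bound the absolute logits. Let R be the largest row or column sum of the true probability matrix, and let each of the n lines fail initially with probability s/n, where s ≤ 1. As Λ grows, there is a sharp threshold at

$$s+R^2=(1+o(1))\,\frac{\ln\Lambda}{\Lambda}.$$

Below it, every stationary point of the expected log-likelihood recovers the true probabilities. Above it, provided the allowed R is at least $e^{-\sqrt\Lambda}$, there are instances of every dimension $2\le d\le e^{\sqrt\Lambda}$ with at least $2^{d-1}-1$ spurious local maxima. We also give a hand-checkable synthetic example with the network size, seeding rate and precision quoted by Xiang et al.

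**Keywords:** cascading failures, independent cascades, hyperparametric model, maximum likelihood, local maxima.

## 1 Introduction

An outage of one transmission line can overload others, including distant ones, and so start a cascade. Such cascades are often described by a diffusion graph whose nodes are the lines [4]. Xiang et al. [1] learn this graph with the hyperparametric IC model of Kalimeris et al. [2]. Each contagion probability is a logistic function of d features, so a fitted model can be applied to a new grid configuration.

However, their theory and their algorithm concern different estimators. The sample complexity bound in [1] holds for a global maximizer of the likelihood. The algorithm is a local method, L-BFGS-B, and the likelihood is not concave in general. The appendix of [1] gives a sufficient condition for concavity. It then argues informally that concavity is likely when negative samples greatly outnumber positive ones, as they do in failure data.

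We study how far this argument can be taken. Throughout, the data come from the model itself, so any failure of local search is due to the likelihood alone. Our contributions are as follows.

- **A guarantee for local search.** Suppose that, for every pair of lines, the ratio of multi-parent to single-parent observations is below $(1+\ln\Lambda)/\Lambda$. Then the expected log-likelihood has no spurious stationary point (Theorem 3). With some slack in this condition, $R\le1/2$ and enough cascades, every stationary point of the empirical likelihood is nearly optimal (Theorem 4).

- **A matching lower bound.** As $\Lambda\to\infty$, the threshold is optimal, including its leading constant. Just above it, for the ranges of R and d given in the abstract, there are instances with exponentially many spurious local maxima. If also $d\ge\Lambda^2$, gradient flow from the origin is trapped (Theorem 5).

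- **An explicit example.** A spurious maximum occurs with two synthetic features, 516 lines, precision $10^{-9}$ and the seeding rate of [1]. In expectation, fewer than one sample in 5000 is positive (Proposition 6).

- **The limit of concavity.** For $R\le1/2$, concavity itself is guaranteed only while $R(s+R^2)$ is at most of the order of the precision $\lambda\approx e^{-\Lambda}$ (Proposition 7).

When every cascade starts from one random line, guaranteed concavity therefore ends at $R\asymp\lambda^{1/3}$. Spurious maxima first appear at $R\sim\sqrt{\ln\ln(1/\lambda)/\ln(1/\lambda)}$.

## 2 Related Work

*Unrestricted IC models* [3] have one parameter per edge. Their likelihood becomes concave after a change of variables, which underlies the guarantees in [5, 6, 7]. This change of variables does not preserve the linear constraints that shared features place on the logits. Our bound on the probability that a line fails is the correlation-decay estimate of Netrapalli and Sanghavi [5]. Abrahao et al. [8] exploit the fact that the first step of a cascade has an unambiguous cause.

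*Feature-based models* are the closest to our work. Kalimeris et al. [2] point out that their objective is non-concave and obtain training guarantees under assumptions on the sample distribution. The role of activations with several possible causes is identified in [2] and [1]. Khim and Loh [10] obtain a concave likelihood for a different infection model with edge covariates. To our knowledge, earlier work neither exhibits a spurious maximum of the expected hyperparametric IC likelihood nor locates the point where such maxima appear.

*Non-convex estimation* supplies several ideas that we use. The inequality in Theorem 3 is the weak quasi-convexity of Hardt, Ma and Recht [11]. Spurious maxima in correctly specified models are known for Gaussian mixtures [12]. Repeating a gadget across coordinates to multiply local optima goes back to [13]. The passage from expected to empirical landscapes is studied in general in [14]. The quantity we call blame is the posterior weight in the EM algorithm of Saito et al. [9].

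## 3 Diffusion Model

### 3.1 The Hyperparametric IC Model

**Influence probability.** There are $n\ge2$ lines. Each ordered pair $u\ne v$ has a feature vector $x_{uv}\in[-1,1]^d$. For $\theta\in\mathcal H=[-B,B]^d$, set

$$z_{uv}=\theta^{\mathsf T}x_{uv},\qquad p_{uv}=\sigma(z_{uv}),\qquad \sigma(z)=1/(1+e^{-z}).$$

As in [1], all probabilities lie in $[\lambda,1-\lambda]$. Equivalently, $|z_{uv}|\le\Lambda:=\ln\frac{1-\lambda}{\lambda}$ throughout $\mathcal H$. We assume $\lambda\le1/4$, so that $\Lambda>1$. The data are generated by some $\theta^*\in\mathcal H$, and a star marks quantities evaluated there.

**Cascades.** For $0<s\le1$, each line belongs to the seed set $\mathcal V_0$ independently with probability $s/n$, and we condition on $\mathcal V_0\ne\emptyset$. For $s=0$, the seed is one uniformly random line. The experiments of [1] use $s=1$. We write $\pi=\Pr(u\in\mathcal V_0)\ge1/n$.

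If the lines failing at time t form the nonempty set $\mathcal V_t=A$, each surviving line v fails at time $t+1$ independently with probability $P^*_{A,v}$, where

$$P_{A,v}=1-\prod_{u\in A}(1-p_{uv}).$$

The pair $(A,v)$ is a *sample* with *parents* A. Its label y is 1 if v fails and 0 otherwise.

**Estimator.** Given m independent cascades, let $\hat{\mathcal L}_m$ be the sum of $y\ln P+(1-y)\ln(1-P)$ over all samples, divided by m. Up to a positive factor, this is the objective of [1]. Let $w(A,v)$ be the probability that a cascade contains the sample $(A,v)$. The expectation of $\hat{\mathcal L}_m$ is

$$\mathcal L(\theta)=\sum_{A,v}w(A,v)\left[P^*_{A,v}\ln P_{A,v}+(1-P^*_{A,v})\ln(1-P_{A,v})\right].$$

Every single-parent sample has positive weight, so θ maximizes $\mathcal L$ exactly when $p=p^*$.

A point θ is *stationary* for a function F if $\langle\nabla F(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\mathcal H$. Every local maximum on $\mathcal H$ is stationary. Such a point is *spurious* if it is not a global maximizer.

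### 3.2 Measuring Rarity

**Reproduction number.** Let R be the largest row or column sum of $(p^*_{uv})$.

**Ambiguity ratio.** Define

$$w_{uv}=w(\{u\},v),\qquad \bar w_{uv}=\sum_{A\ni u,\ |A|\ge2}w(A,v),\qquad W_{uv}=w_{uv}+\bar w_{uv},\qquad \rho=\max_{u\ne v}\frac{\bar w_{uv}}{w_{uv}}.$$

The ratio ρ can be estimated by counting samples, before any model is fitted.

**Lemma 1 (Sample Weights).** *We have $w_{uv}\ge\pi e^{-s}$. If $R<1$ and $R_u=\sum_a p^*_{au}$, then*

$$\pi\Big(1-\frac sn\Big)\le W_{uv}\le\pi\Big(1+\frac{R_u}{1-R}\Big)\le\frac{\pi}{1-R},\qquad \rho\le\frac{e^s}{1-R^2}\Big(s+\frac{R^2}{1-R}\Big).$$

The two terms in the last bound reflect the two ways in which lines fail together. Either they descend from different seeds, or one failure branches.

## 4 Learnability by Local Search

This section gives the positive results. All proofs are in the appendix.

Treating the logits as separate variables, we have

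$$G_{uv}:=\frac{\partial\mathcal L}{\partial z_{uv}}=\sum_{A\ni u}w(A,v)\Big(\frac{P^*_{A,v}}{P_{A,v}}-1\Big)p_{uv}=a_{uv}-W_{uv}p_{uv}.\tag{1}$$

Here $a_{uv}=\sum_{A\ni u}w(A,v)P^*_{A,v}\,p_{uv}/P_{A,v}$ is the *blame* that the current model puts on u for the failures of v.

Let $t_{uv}=z_{uv}-z^*_{uv}$ and $J_{uv}=(p_{uv}-p^*_{uv})t_{uv}$. The latter is the symmetrized Kullback–Leibler divergence between the two Bernoulli laws. For a sample $(A,v)$, put

$$g=\sum_{u\in A}p_{uv}t_{uv},\qquad J=\sum_{u\in A}J_{uv},\qquad D=\Big(1-\frac{P^*_{A,v}}{P_{A,v}}\Big)g.$$

By (1), D is the derivative of the sample's expected log-likelihood in the direction $\theta^*-\theta$. A sample with several parents can pull away from the truth. The next lemma limits that pull, whatever the number of parents.

**Lemma 2 (One-Sample Inequality).** *Let $\kappa=\Lambda/(1+\ln\Lambda)$, so that $1\le\kappa\le\Lambda$. If $|A|=1$, then $D=J$. For every A,*

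$$D\ge-\kappa J\qquad\text{and}\qquad \mathrm{kl}(P^*_{A,v}\,\|\,P_{A,v})\le J.$$

**Theorem 3 (No Spurious Stationary Points).** *If $\kappa\rho<1$, then for all $\theta\in\mathcal H$,*

$$\langle\nabla\mathcal L(\theta),\theta^*-\theta\rangle\ \ge\ \frac{1-\kappa\rho}{1+\rho}\,\big(\mathcal L(\theta^*)-\mathcal L(\theta)\big).$$

*Hence every stationary point of $\mathcal L$ has $p=p^*$. For each fixed $\varepsilon>0$ and all sufficiently small λ, this applies whenever $s+R^2\le(1-\varepsilon)\ln\Lambda/\Lambda$.*

For $\lambda=10^{-9}$ we have $1/\kappa>0.194$. With single seeds and $R\le1/3$, Lemma 1 gives $\rho\le3/16$. The theorem then holds for every choice of features.

The next result extends the guarantee to finite data. It accounts for the dependence between samples from the same cascade.

**Theorem 4 (Sample Complexity of Stationary Points).** *There is an absolute constant C with the following property. Let $\eta,\delta\in(0,1)$, and suppose that $R\le1/2$, $\kappa\rho\le1-\eta$ and $m\ge C\eta^{-2}\Lambda n\ln(n/\delta)$. With probability at least $1-\delta$, every stationary point $\hat\theta$ of $\hat{\mathcal L}_m$ satisfies*

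$$\mathcal L(\theta^*)-\mathcal L(\hat\theta)\le\frac{C\Lambda^2\,(d\ln m+\ln(1/\delta))}{\eta^2m}.$$

Unlike the bound in [1], this covers all stationary points and does not involve the number of simultaneous failures. It does require a correctly specified model, which the bound in [1] does not.

## 5 Limits of Local Search

Our main result shows that the threshold in Theorem 3 cannot be raised by any constant factor greater than one.

**Theorem 5 (Lower Bound).** *Fix $\varepsilon\in(0,1)$ and let λ be sufficiently small in terms of ε. Suppose that*

$$0\le s\le1,\qquad e^{-\sqrt\Lambda}\le R_0\le1,\qquad 2\le d\le e^{\sqrt\Lambda},\qquad s+R_0^2\ge(1+\varepsilon)\frac{\ln\Lambda}{\Lambda}.$$

*Then there is an instance of dimension d, with $n=O(d\Lambda\ln^2\Lambda)$, $R\le R_0$ and $\theta^*$ interior to $\mathcal H$, such that:*

*(a) $\mathcal L$ has a spurious local maximum in each of $2^{d-1}-1$ disjoint boxes.*

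*(b) One of these boxes, Ω, contains a local maximum interior to $\mathcal H$. Every $\theta\in\Omega$ underestimates, by a factor of at least Λ, a set of probabilities that carries at least a third of $\sum p^*_{uv}$. Moreover, $\mathcal L(\theta^*)-\mathcal L(\theta)\ge\frac16R\ln\Lambda$ on Ω.*

*(c) If $d\ge\Lambda^2$, the projected gradient ascent flow started at $\theta=0$ enters Ω and never leaves it.*

*Almost surely, (a) and (c) also hold for $\hat{\mathcal L}_m$ for all sufficiently large m.*

**Idea of the construction.** A target line has a set of true *causes* and many *decoys*, whose true influence is nearly zero. One coordinate of θ raises the decoy logits by about Λ while lowering the cause logits by about $\ln\Lambda$. After this move, the decoys are more likely than the causes. They are still so unlikely that their false alarms cost little.

From there, a cause that fails alone pulls the parameter back toward the truth with strength $\ln\Lambda$. A cause that fails together with a decoy pulls it away with strength Λ, because the decoy takes the blame. The second event has relative frequency about $s+R^2$. It dominates when $(s+R^2)\Lambda>\ln\Lambda$.

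## 6 A Numerical Instance

Theorem 5 is asymptotic, but the same mechanism works at the values quoted in [1]: $n=516$, $s=1$ and $\lambda=10^{-9}$.

**Setting.** Choose one target line $v_0$, and divide the other lines into 103 causes and 412 decoys. Take $d=2$, $B=20.7$ and $\theta^*=(-20,-20)$.

| Pair $(u,v)$ | $x_{uv}$ | True logit |
|---|---|---|
| $v\ne v_0$ | $(0.5,\ 0)$ | $-10$ |
| $v=v_0$, u a decoy | $(0.5,\ 0.5)$ | $-20$ |
| $v=v_0$, u a cause | $(0.65,\ -0.35)$ | $-6$ |

Since $\|x_{uv}\|_1\le1$ and $B<\Lambda$, the precision assumption holds.

**Proposition 6.** *In this instance $R<0.255$, and the expected number of positive samples is less than $1/5000$ of the expected number of samples. Nevertheless, $\mathcal L$ has a local maximum that underestimates the influence of every cause on $v_0$ by a factor above 900 and ranks every decoy above every cause. With $s=0$, the same network has no spurious stationary point.*

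**Remedies.** When cascades are simulated, seeding one line at a time can therefore remove the problem. Alternatively, one can multiply the log-likelihood of every multi-parent sample by a weight $\omega\in[0,1]$. The proof of Theorem 3 then applies with $\omega\rho$ in place of ρ. In this instance $\omega=1/17$ suffices.

The choice $\omega=0$ gives ordinary logistic regression. Our lower bounds thus concern local search on the full likelihood, and do not imply that learning the model is computationally hard.

## 7 Conclusion

For correctly specified hyperparametric IC models, a small fraction of positive samples does not rule out spurious maxima. The worst case is governed by how often failures coincide, and the critical rate is asymptotically $\ln\Lambda/\Lambda$.

Our examples use constructed features, so they do not show that the fits reported in [1] are suboptimal. A quasi-Newton step may also jump out of a region that traps gradient flow. It remains open whether the positive results extend to data from a power flow simulator, for which the model is only approximate.

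## Appendix A: Proofs

For a fixed sample $(A,v)$, we drop the subscripts A and v, and write $S=\sum_{u\in A}p_u$ and $S^*=\sum_{u\in A}p^*_u\le R$. Since $1/(1-P)\ge\prod(1+p_u)\ge1+S$,

$$\frac{S}{1+S}\le P\le S.\tag{2}$$

The same holds for the starred quantities. In particular $S/P\le1+S$, which gives

$$-S\le\Big(\frac{P^*}{P}-1\Big)S\le P^*-(1-P^*)S\le S^*.\tag{3}$$

We also use the identity $\sum_Aw(A,v)S=\sum_uW_{uv}p_{uv}$ and its starred version.

### A.1 Proof of Lemma 1

Given $u\in\mathcal V_0$, the other lines are seeds independently with probability $s/n$. Hence

$$w_{uv}\ge\Pr(\mathcal V_0=\{u\})=\pi(1-s/n)^{n-1}\ge\pi e^{-s},$$

and $W_{uv}\ge\Pr(u\in\mathcal V_0,\ v\notin\mathcal V_0)=\pi(1-s/n)$.

Declare each arc $(a,b)$ live independently with probability $p^*_{ab}$. The cascade can be realized by letting $\mathcal V_t$ be the set of lines at live distance t from $\mathcal V_0$ [3]. The paths of length t that start at a given line have total probability at most $R^t$, and so do those that end at a given line. For paths of length $t\ge1$ ending at u, the total is at most $R_uR^{t-1}$. Summing over t bounds $\Pr(u\text{ fails})$, and hence $W_{uv}$.

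Suppose that u and another line $u'$ fail at the same time t. Consider a breadth-first forest rooted at the seeds. There are two cases.

- *The roots differ.* There are two disjoint live paths of length t from distinct seeds, one of them ending at u. This has probability at most $\pi\frac sn\cdot R^t\cdot nR^t$.
- *The roots agree.* A live path of length $i\ge0$ from a seed splits into two arc-disjoint live paths of length $j\ge1$, one of them ending at u. Summing first over the branch to $u'$ bounds the probability by $\pi R^{i+j}R^j$.

Summing over t, i and j gives $\bar w_{uv}\le\frac{\pi}{1-R^2}\big(s+\frac{R^2}{1-R}\big)$. Dividing by $w_{uv}\ge\pi e^{-s}$ finishes the proof. ∎

### A.2 Proof of Lemma 2

The case $|A|=1$ is immediate. The label is the OR of independent Bernoulli variables. By the data processing inequality,

$$\mathrm{kl}(P^*\|P)\le\sum_u\mathrm{kl}(p_u^*\|p_u)\le J,\qquad \mathrm{kl}(P\|P^*)\le\sum_u\mathrm{kl}(p_u\|p^*_u).$$

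Let Z be the logit of P. We have $\mathrm{kl}(p_u\|p_u^*)=p_ut_u+\ln\frac{1-p_u}{1-p^*_u}$, and similar identities hold for the other three divergences. Because $1-P=\prod(1-p_u)$, the logarithmic terms cancel from both inequalities. What remains is

$$g\ge P(Z-Z^*),\qquad -\sum_up^*_ut_u\ge P^*(Z^*-Z).\tag{4}$$

If $P\ge P^*$, then $g\ge0$ by (4), so $D\ge0$. If $P<P^*$ and $g\le0$, again $D\ge0$.

It remains to treat $\nu:=P^*/P>1$ and $g>0$. Here $Z^*-Z\ge\ln\nu$, so (4) gives $J\ge g+P^*\ln\nu$. Thus

$$\frac{-D}{J}\le\frac{(\nu-1)g}{g+P^*\ln\nu}.\tag{5}$$

If $\nu\le2$, this is at most $1\le\kappa$. If $\nu>2$, then $P<1/2$. Every $z_u$ is then negative, so $t_u\le\Lambda$. By (2),

$$g\le\Lambda S\le\frac{\Lambda P}{1-P}\le\frac{\Lambda P^*}{\nu-1}.$$

The right side of (5) increases with g. Therefore

$$\frac{-D}{J}\le\frac{\Lambda}{\Lambda/(\nu-1)+\ln\nu}\le\frac{\Lambda}{\min_{x>0}(\Lambda/x+\ln x)}=\kappa.\qquad∎$$

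### A.3 Proof of Theorem 3

By (1) and Lemma 2,

$$\langle\nabla\mathcal L(\theta),\theta^*-\theta\rangle=\sum_{A,v}w(A,v)D\ge\sum_{u\ne v}(w_{uv}-\kappa\bar w_{uv})J_{uv}\ge(1-\kappa\rho)\sum_{u\ne v}w_{uv}J_{uv}.$$

The same lemma gives

$$\mathcal L(\theta^*)-\mathcal L(\theta)=\sum_{A,v}w(A,v)\,\mathrm{kl}(P^*\|P)\le(1+\rho)\sum_{u\ne v}w_{uv}J_{uv}.\tag{6}$$

Together these prove the inequality, whose left side is at most 0 at a stationary point.

If $s+R^2\le(1-\varepsilon)\ln\Lambda/\Lambda$, then s and R tend to 0 as $\Lambda\to\infty$. Lemma 1 then gives $\kappa\rho\le1-\varepsilon+o(1)$. ∎

### A.4 Proof of Theorem 4

**Counts.** Let $N_{uv}$ and $\bar N_{uv}$ count the single-parent and multi-parent samples that involve the pair $(u,v)$. A pair occurs at most once per cascade, so these counts are binomial with means $mw_{uv}$ and $m\bar w_{uv}$.

We have $w_{uv}\ge1/(en)$ and $\kappa\bar w_{uv}\le(1-\eta)w_{uv}$. By Bernstein's inequality and the assumption on m, with probability at least $1-\delta/2$ all pairs satisfy

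$$N_{uv}\ge(1-\eta/4)mw_{uv},\qquad \kappa\bar N_{uv}\le(1-3\eta/4)mw_{uv}.$$

In particular, $\kappa\bar N_{uv}\le(1-\eta/2)N_{uv}$.

Index the samples by i, and write $J_i$ for the value of J on sample i. Put $c_i=1$ for a single-parent sample and $c_i=-\kappa$ otherwise. On the event above, using (6) and $\rho\le1$, every θ satisfies

$$\sum_ic_iJ_i\ge\frac\eta4\sum_iJ_i,\qquad \sum_iJ_i\ge\frac{3m}8\big(\mathcal L(\theta^*)-\mathcal L(\theta)\big).\tag{7}$$

**One sample.** Let $X=\min\{4\Lambda,\ (1-y/P)g\}$. We claim that, over the random label,

$$-2\Lambda\le X\le4\Lambda,\qquad \mathbb EX\ge cJ,\qquad \mathbb EX^2\le24\Lambda^2J.\tag{8}$$

For $y=1$, (2) gives $|X|\le|g|/S\le2\Lambda$. For $y=0$, note that $|g-J|=|\sum p_u^*t_u|\le2\Lambda S^*\le\Lambda$, so $g\ge-\Lambda$. This proves the first claim.

The truncation acts only if $g>4\Lambda$. In that case $|A|\ge2$ and $J\ge3\Lambda$, so $\mathbb EX\ge-2\Lambda\ge-\kappa J$. Otherwise $\mathbb EX=D$, and Lemma 2 proves the second claim.

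For the third claim, write

$$J_u=p_u(1-p^*_u)\,t_u(1-e^{-t_u})\ge\frac{p_ut_u^2}{2(1+|t_u|)}\ge\frac{p_ut_u^2}{6\Lambda}.$$

By Cauchy–Schwarz, $g^2\le6\Lambda SJ$. Since $|t_u|\ge|\ln(p_u/p_u^*)|$, the log-sum inequality also gives $J\ge(S-S^*)\ln(S/S^*)$. We bound the two labels separately.

- The label 1 contributes at most $S^*\min\{6\Lambda J/S,\ 4\Lambda^2\}$. Either $S\ge S^*/2$ or $J\ge S^*/3$, so this is at most $12\Lambda^2J$.
- The label 0 contributes at most $\min\{6\Lambda SJ,\ 16\Lambda^2\}$. Either $S\le2$ or $J\ge2$, so this is also at most $12\Lambda^2J$.

This proves (8).

**Concentration.** Order the samples by cascade, then by time, then by target. Each sample is determined before its label is revealed, and its label is conditionally Bernoulli with mean $P^*$.

Fix θ and set $\mu=\eta/(192\Lambda^2)$. For $|x|\le1$ we have $e^{-x}\le1-x+x^2$. By (8), the partial products of $\exp\big(\mu[(c_i-\eta/8)J_i-X_i]\big)$ therefore form a supermartingale. Markov's inequality shows that, with probability at least $1-\delta'$,

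$$\sum_iX_i\ge\sum_i(c_i-\eta/8)J_i-\mu^{-1}\ln(1/\delta').\tag{9}$$

**Uniformity.** Both X and J are $5\Lambda|A|$-Lipschitz in the supremum norm of the logits. For J, and for X with $y=0$, this follows by direct differentiation. For $y=1$, write $X=-\sum_ub_ut_u$ with $b_u=p_u(1-P)/P$. Then $\sum_u b_u\le1$, and each $\ln b_u$ is $(1+|A|)$-Lipschitz, which gives the bound.

The logit vectors lie in a ball of radius Λ in a normed space of dimension at most d. They therefore have a net of radius $1/(\Lambda mn^2)$ and size at most $(3\Lambda^2mn^2)^d$. Apply (9) on this net with total failure probability $\delta/2$. Using (7) and $\sum_i|A_i|\le mn^2$, we obtain for all θ

$$\sum_iX_i\ge\frac\eta8\sum_iJ_i-\mu^{-1}\big(d\ln(3\Lambda^2mn^2)+\ln(2/\delta)\big)-10.$$

At a stationary point, $\sum_iX_i\le m\langle\nabla\hat{\mathcal L}_m(\hat\theta),\theta^*-\hat\theta\rangle\le0$. The second inequality in (7), together with $m\ge\Lambda n$, completes the proof. ∎

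### A.5 Proof of Theorem 5

All asymptotics are for $\Lambda\to\infty$. They are uniform in $s$, $R_0$, $d$ and the points considered.

**Construction.** Set

$$\rho_0=\frac{\ln\Lambda}\Lambda,\qquad K=\lfloor\ln\Lambda\rfloor,\qquad r=\Big(1-\frac1K\Big)\min\{R_0,\sqrt{2\rho_0}\},\qquad n=2(d-1)K^2\lceil\Lambda\rceil,$$

$$\ell=\ln(n/r),\qquad \tau=\ln(K^2\Lambda),\qquad T=(1-2/K)\Lambda.$$

Then $r=o(1)$, $\ln(K\Lambda)\le\ell=O(\sqrt\Lambda)$ and $s+r^2\ge(1+\varepsilon-o(1))\rho_0$.

Split the lines into K equal colour classes. In each class, half of the lines are *ordinary*. The others are *targets*, divided equally among the labels $(j,c)$ with $1\le j<d$ and $1\le c\le K$. For a target with label $(j,c)$, the other lines of colour c are its causes, and all remaining lines are its decoys.

Write $\theta=\Lambda\xi$, where $\xi=(\xi_0,\dots,\xi_{d-1})\in[-1-1/K,\ 1+1/K]^d$, and let $\xi^*=(-1,\dots,-1)$. Below, $\partial_j$ denotes differentiation in $\xi_j$. The logits are as follows.

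| Pair $(u,v)$ | $z_{uv}$ | True odds |
|---|---|---|
| v ordinary | $\ell\xi_0$ | $r/n$ |
| v labelled $(j,c)$, u a cause | $(\ell+\ln(K\Lambda))\xi_0-\tau\xi_j$ | $Kr/n$ |
| v labelled $(j,c)$, u a decoy | $(\ell+\ln\Lambda)\xi_0+T\xi_j$ | $e^{-T}r/(n\Lambda)$ |

The features are these coefficients divided by Λ. They lie in $[-1,1]^d$, and $|z_{uv}|\le(1+1/K)(2\ell+T)\le\Lambda$.

Every row and column sum of $p^*$ is $(1+o(1))r$ and is at most $r(1+e^{-T})\le R_0$. A row restricted to one colour has sum $(1+o(1))r/K$, even after one more line is deleted. By Lemma 1, $W_{uv}=(1+o(1))\pi$. Hence, by (2), every v satisfies

$$\sum_Aw(A,v)P^*=(1+o(1))\sum_Aw(A,v)S^*=(1+o(1))\pi r.\tag{10}$$

Put $b=-1+2/\ell$ and $p_0=\sigma(\ell\xi_0)$. We prove three sign conditions.

- **(F1)** If $\xi_0\ge b$, then $\partial_0\mathcal L\le-\frac14\ell\pi n^2p_0$.
- **(F2)** If $\xi_0\le b$ and $\xi_j=-1/\Lambda$, then $\partial_j\mathcal L>0$.
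- **(F3)** If $\xi_0\le b$ and $\xi_j=-1/2$, then $\partial_j\mathcal L<0$.

**Proof of (F1).** By (3), a sample with an ordinary v contributes at most $\ell\,w(A,v)(S^*-(1-R)S)$. For a target, the coefficients of $\xi_0$ lie in $[0,2\ell]$, so a sample contributes at most $2\ell\,w(A,v)S^*$. Summing with (10),

$$\partial_0\mathcal L\le\tfrac12n\ell\pi\big[(3+o(1))r-(1-o(1))np_0\big].$$

Since $np_0\ge(e^2-o(1))r>7r$, (F1) follows.

**A formula for $\partial_j\mathcal L$.** Let $\xi_0\le b$ and $-1/2\le\xi_j\le0$, and fix a target v with label $(j,c)$. Its current decoy and cause probabilities satisfy

$$np_{\rm dec}\le e^4r/\Lambda,\qquad (n/K)\,p_{\rm cau}\le e^{4-\tau/2}r=o(r).$$

Thus $S=o(1)$ for every A. By (2) and (10), the total blame $\sum_ua_{uv}$ is $(1+o(1))\pi r$. Write the part assigned to decoys as $\beta_v\pi r$. By (1), the contribution of v to $\partial_j\mathcal L/(\pi r)$ is

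$$T\big(\beta_v-O(1/\Lambda)\big)-\tau\big(1-\beta_v+o(1)\big)=(1+o(1))\Lambda\beta_v-(1+o(1))\ln\Lambda.\tag{11}$$

We also have

$$p_{\rm dec}/p_{\rm cau}=(1+o(1))\,K^{-\xi_0}e^{(T+\tau)\xi_j}.\tag{12}$$

**Proof of (F2).** At $\xi_j=-1/\Lambda$, the ratio (12) tends to infinity. A parent set $A=\{u,u'\}$ consisting of one cause and one decoy therefore adds at least $(1-o(1))\,w(A,v)Kr/n$ to the decoy blame.

Such a set can be the seed set, or the first generation after a single seed a. This gives

$$w(\{u,u'\},v)\ge\pi e^{-s}\Big[\frac sn+(1-R)\sum_{a\notin\{u,u',v\}}p^*_{au}p^*_{au'}\Big].$$

Summed over all causes u and decoys $u'$, these weights total at least $(1-o(1))\pi e^{-s}(s+r^2)n/K$. Hence

$$\beta_v\ge(1-o(1))\,e^{-s}(s+r^2)\ge(1+\varepsilon-o(1))\rho_0.$$

For the last step, $se^{-s}>2\rho_0$ if $s\ge6\rho_0$, and otherwise $e^{-s}=1-o(1)$. So (11) is positive for every such v.

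**Proof of (F3).** At $\xi_j=-1/2$, (12) gives $np_{\rm dec}/p_{\rm cau}\le e^{-\Lambda/3}$. By (10), parent sets containing a cause add at most $2e^{-\Lambda/3}$ to $\beta_v$. Parent sets without a cause add at most $2e^{-T}$, because the true decoy probabilities sum to at most $re^{-T}$. So (11) is negative for every such v.

**Part (a).** For each nonempty $I\subseteq\{1,\dots,d-1\}$, let $\Omega_I$ be the part of the parameter box on which

$$\xi_0\le b,\qquad \xi_j\ge-1/\Lambda\quad(j\in I),\qquad \xi_j\le-1/2\quad(j\ge1,\ j\notin I).$$

These boxes are disjoint and compact. By (F1)–(F3), all the displayed inequalities are strict at a maximizer of $\mathcal L$ over $\Omega_I$. That point is therefore a local maximum on $\mathcal H$.

On $\Omega_I$, the targets with $j\in I$ satisfy

$$p_{\rm cau}\le e^5r/(nK\Lambda)\le p^*_{\rm cau}/\Lambda.\tag{13}$$

So the local maximum is spurious.

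**Part (b).** Let Ω be the box with $I=\{1,\dots,d-1\}$. The cause pairs have total true probability $(1/2+o(1))nr$, out of $(1+o(1))nr$ for all pairs. Inequality (13) applies to each of them.

To bound the likelihood gap, keep only the single-parent samples of these pairs. Using $\mathrm{kl}(p^*\|p)\ge p^*(\ln(p^*/p)-1)$ and $\pi n\ge1$, we get

$$\mathcal L(\theta^*)-\mathcal L(\theta)\ge\frac\pi e\Big(\frac12-o(1)\Big)nr(\ln\Lambda-1)\ge\frac16R\ln\Lambda.$$

It remains to show that a maximizer over Ω is interior to $\mathcal H$. At such a point, $\partial_0\mathcal L\le0$ and $\partial_j\mathcal L\ge0$ for all $j\ge1$. By (1) and (13), each cause pair has $G_{uv}\ge-o(\pi r/n)$.

Suppose that $\xi_j=1+1/K$ for some $j\ge1$. Then $p_{\rm dec}=1-o(1)$, so each decoy pair of coordinate j has $G_{uv}=-(1+o(1))\pi$. This contradicts $\partial_j\mathcal L\ge0$.

Suppose instead that $\xi_0=-1-1/K$. The inequalities $\partial_j\mathcal L\ge0$ give

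$$\sum_{\text{decoy pairs}}G_{uv}\ge\frac\tau T\sum_{\text{cause pairs}}G_{uv}\ge-o(\pi nr).$$

So the targets contribute at least $-o(\ell\pi nr)$ to $\partial_0\mathcal L$. Since $\ell\ge K$, we have $np_0\le r/e$. By (1), (2) and (10), the ordinary lines contribute at least $\frac12\ell\pi nr(1-1/e-o(1))$. This contradicts $\partial_0\mathcal L\le0$.

**Part (c).** Consider the region where $b\le\xi_0\le0$ and $|\xi_j|\le1/\Lambda$ for all $j\ge1$. There, every $p_{uv}$ is at most $ep_0$. By (3), one target contributes at most

$$(1+o(1))\Lambda\pi(r+enp_0)\le3\Lambda\pi np_0$$

to $|\partial_j\mathcal L|$. Coordinate j has $n/(2(d-1))$ targets. With (F1) and $d\ge\Lambda^2$,

$$\frac{|\partial_j\mathcal L|}{|\partial_0\mathcal L|}\le\frac{6\Lambda}{\ell(d-1)}=o(1/\Lambda).$$

Starting from 0, the coordinate $\xi_0$ thus falls to b in finite time, while every other coordinate moves by $o(1/\Lambda)$. The flow is then in Ω. Projection onto a box acts coordinatewise, so (F1) and (F2) prevent it from leaving.

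**Finite data.** The functions $\hat{\mathcal L}_m$ and $\mathcal L$ are linear combinations of the same finitely many smooth functions, and the coefficients converge almost surely. Values and gradients therefore converge uniformly. The arguments for (a) and (c) need only strict inequalities on compact sets, so they hold for all large m. ∎

### A.6 Proof of Proposition 6

Let $q=\sigma(-6)$, so that $0.2546<103q<0.25469$. The column of $v_0$ has sum below 0.2547. Every other column has sum below 0.0234, and every row has sum below 0.026. Hence $R<0.255$. Lemma 1 gives $W_{uv_0}\le1.032\pi$, and therefore

$$\sum_Aw(A,v_0)S^*\le0.263\pi.\tag{14}$$

The expected number of positive samples is at most $\frac\pi{1-R}\sum p^*_{uv}<17\pi$. The expected number of samples is at least $516\cdot515\,\pi/e>97000\pi$. This proves the claim about rarity.

Write $\theta=(\theta_0,\theta_1)$ and let $\Omega=\{\theta\in\mathcal H:\theta_0\le-19.8,\ \theta_1\ge0\}$.

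**The face $\theta_0=-19.8$.** For $v\ne v_0$,

$$p_{uv}-p^*_{uv}=\sigma(-9.9)-\sigma(-10)>4.77\cdot10^{-6}.$$

Every sample with such a v has a nonpositive derivative in $\theta_0$. The single-parent ones alone contribute at most

$$-0.5\cdot515^2\cdot4.77\cdot10^{-6}\,\pi/e<-0.23\pi.$$

By (3) and (14), the samples with target $v_0$ contribute at most $0.65\cdot0.263\pi<0.18\pi$. Thus $\partial\mathcal L/\partial\theta_0<0$.

**The face $\theta_1=0$.** Here $p_{\rm dec}\le5.02\cdot10^{-5}$ and $p_{\rm cau}\le0.052\,p_{\rm dec}$. So $S\le0.021$ for every sample with target $v_0$. By (2) and (14), the total blame for $v_0$ is below $0.27\pi$. Also, $\sum_{\rm decoys}W_{uv_0}p_{\rm dec}<0.022\pi$.

Consider a seed set that avoids $v_0$ and contains k causes and at least one decoy. By (2), its decoy blame per unit of weight is at least $kq\,h(k)$, where

$$h(k)=\frac1{(1+kq)(1+0.052k)}$$

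is convex and decreasing. Write the factor k as a sum over the causes, and condition on each cause being a seed. The conditional mean of k is $1+102/516<1.2$. By independence and Jensen's inequality, the decoy blame is at least

$$103q\,\pi\cdot\frac{515}{516}\cdot\big(1-e^{-412/516}\big)\,h(1.2)\ \ge\ 0.2546\cdot0.998\cdot0.549\cdot0.938\,\pi\ >\ 0.13\pi.$$

The cause blame is then below $0.14\pi$. By (1),

$$\partial\mathcal L/\partial\theta_1\ge0.5\,(0.13-0.022)\pi-0.35\cdot0.14\pi=0.005\pi>0.$$

**Conclusion.** A maximizer over Ω lies on neither face, so it is a local maximum on $\mathcal H$. On Ω, the cause logit is at most $-12.87$, and $qe^{12.87}>900$. The decoy logit exceeds the cause logit by $-0.15\theta_0+0.85\theta_1>0$.

For $s=0$, Lemma 1 gives $\rho<0.1<1/\kappa$, and Theorem 3 applies. ∎

## Appendix B: Additional Formal Results

### B.1 The Threshold for Concavity

**Proposition 7.** *Let $0\le s\le1$ and $0<R_0\le1/2$.*

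*(a) If $R_0(s+R_0^2)\le\lambda/8$, then $\mathcal L$ is concave on $\mathcal H$ for every instance with $R\le R_0$.*

*(b) If $R_0(s+R_0^2)\ge1000\lambda$, then some instance with $n=4$, $d=2$ and $R=R_0$ has a non-concave $\mathcal L$.*

*Proof.* Along a direction that changes the logits at rates $h_u$, the expected log-likelihood of a sample has second derivative

$$\Big(\frac{P^*}P-1\Big)\sum_{u\in A}p_u(1-p_u)h_u^2-\frac{P^*(1-P)}{P^2}\Big(\sum_{u\in A}p_uh_u\Big)^2.\tag{15}$$

(a) For one parent, (15) equals $-p_u(1-p_u)h_u^2$. For several parents, it is at most $(R/\lambda)\sum_up_u(1-p_u)h_u^2$. So $\mathcal L$ is concave if $\rho R\le\lambda$. This holds because Lemma 1 gives $\rho\le8(s+R^2)$.

(b) Take $B=\Lambda$. Give every pair the feature $(1-1/\Lambda,\ 0)$, except

$$x_{14}=(1-1/\Lambda,\ 1/\Lambda),\qquad x_{24}=(1-1/\Lambda,\ -1/\Lambda).$$

At $\theta=(-\Lambda,0)$, all probabilities equal some $p\le e\lambda$. Since $R_0\ge800\lambda$, we can choose $\theta^*\in\mathcal H$ so that all true probabilities equal $R_0/3$.

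At $\theta=(-\Lambda,0)$, move along the second coordinate, so that $h_{14}=1$ and $h_{24}=-1$. Since $p/(1-p)\le P/(1-P)$, expression (15) for a sample $(A,4)$ is at least $-p(1-p)\,|A\cap\{1,2\}|$. For $A=\{1,2\}$ it equals $2p(1-p)(P^*/P-1)$, and $P^*/P\ge R_0/(6e\lambda)$.

The set $\{1,2\}$ can be the seed set, or the first generation after the single seed 3. Hence

$$w(\{1,2\},4)\ge\frac\pi e\Big(\frac s4+\frac56\cdot\frac{R_0^2}9\Big)\ge\frac{\pi(s+R_0^2)}{30}.$$

By Lemma 1, $W_{14}+W_{24}\le4\pi$. The second derivative of $\mathcal L$ is therefore at least

$$p(1-p)\,\pi\Big[\frac{R_0(s+R_0^2)}{90e\lambda}-4\Big]>0.\qquad∎$$
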